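# Rounding the Marginals of Convex Relaxations for MAP estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A lifted relaxation of the MAP problem for a Markov Random Field (MRF) returns node marginals, and these form a feasible point of the exact, non-convex multilinear program. We ask how good that point is, and whether it improves when the relaxation is tightened. For nonnegative potentials, $k$ labels and cliques of size at most $c$, we answer this at every level $r$ of the Sherali-Adams and Lasserre hierarchies. Let

$$\gamma(c,r)=\sum_{j=1}^{c-1}\min(j,r+1).$$

Up to factors depending only on $c$, the worst-case approximation ratio is:

1) $k^{-\gamma(c,r)}$ for independent rounding, and for sequential rounding in the worst order;
2) $k^{-1-\gamma(c-1,r)}$ for sequential rounding in a random order, and in the best order.

Thus *tighter relaxations have worse marginals*: the first exponent is $2c-3$ for the basic LP, $3c-6$ at the next level, and grows until it reaches $\binom c2$. For the pairwise LP the ratio is exactly $\frac1k$, which proves a conjecture of Cour. We also show that the exponent $\binom c2$ governs the true marginals of an MRF, uniformly in the temperature.

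# Chapter 1. Introduction

MAP estimation is equivalent to maximizing a multilinear polynomial $\epsilon(x)$ over a product of simplices, because a fractional point can be rounded one node at a time without decreasing $\epsilon$ [1, 2, 3]. The simplest way to use a relaxation is therefore to hand its node marginals to this rounding scheme. For nonnegative potentials, the point produced by the L2QP relaxation is within a factor $\frac1k$ of the MAP value [3]. Cour [1] extended this to $k^{1-c}$ for cliques of size $c$, using an $\ell_c$ relaxation. After numerical experiments with rounded LP solutions, he conjectured that the pairwise LP also achieves $\frac1k$ [1, section 8.4]. We study the question behind this conjecture: how does the quality of the marginals depend on the relaxation that produced them?

Rounding unmodified LP marginals is well understood for special potentials, such as clauses [4]. For general potentials, Trevisan [5] and Serna, Trevisan and Xhafa [6] obtain $k^{1-c}$ from an LP by first flattening the marginals. This bounds the value of the LP, but says nothing about $\epsilon(x)$ at its solution. Semidefinite algorithms gain a further factor of order $c$ or $\log k$ by rounding vectors [7, 8]. The loss from replacing a distribution by the product of its marginals is studied as the correlation gap in [9], and is bounded additively, after conditioning, in [10, 11]. For our question we know of no earlier general bound beyond $k^{-c(c-1)}$, which follows from Jensen's inequality (section 2.2). Our results concern the standard rounding schemes, and do not improve the approximability of MAP itself.

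One theme recurs throughout. Feasible marginals can be arbitrarily bad, so every bound has to use optimality. We show that an optimal solution cannot draw much of its value from rare labels, since it could otherwise be turned into a better solution. A tighter relaxation allows fewer such transformations, and so tolerates rarer labels.

Several tools are borrowed. Our transformations use correlated sampling [12, 13], rerandomization of a random set of nodes as in [8], and the standard removal of low-degree Fourier terms to obtain limited independence (compare [14]). Forcing the marginals of an LP by gadgets is in the spirit of [15].

Chapter 3 treats the basic LP, chapter 4 the hierarchies, and chapter 5 the matching examples. Chapter 6 treats true marginals. The main result is assembled in proposition 7.1.1.

# Chapter 2. Preliminaries

Let $V$ be a set of $n$ nodes, $L=\{0,\dots,k-1\}$ the label set, and $\mathcal C$ a family of nonempty subsets of $V$ of size at most $c$, called cliques. We assume $k,c\ge2$. A *term* is a pair $(A,\alpha)$ with $A\in\mathcal C$ and $\alpha\in L^A$, and it has a weight $\theta_{A,\alpha}$. **All weights are nonnegative.** On the product of simplices $\Omega_s=\{x\ge0:\sum_ax_{ia}=1\ \forall i\}$ we define

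$$\epsilon(x)=\sum_{A,\alpha}\theta_{A,\alpha}\prod_{i\in A}x_{i\alpha_i},\qquad h_{ia}(x)=\frac{\partial\epsilon}{\partial x_{ia}}(x).\tag{2.0.1}$$

We call $h_{ia}$ the *field* of label $a$ at node $i$. A labeling is identified with its indicator vector, and $\epsilon^*_{MAP}$ is the largest value of a labeling.

## 2.1 Relaxations

**Definition 2.1.1 (Hierarchies [16, 17]).** Let $r\in\{1,2,\dots,\infty\}$. A point $\mu\in SA_r$ consists of a distribution $\mu_S$ on $L^S$ for every $S$ that is a clique or has size at most $r$. We require $\mu_T$ to be the marginal of $\mu_S$ whenever $T\subset S$ and $|T|\le r$. The set $SDP_r\subset SA_r$ further requires $M\succeq0$, where

$$M_{(S,\alpha),(T,\beta)}=\Pr_{\sigma\sim\mu_{S\cup T}}[\sigma_S=\alpha,\ \sigma_T=\beta],\qquad |S|,|T|\le r/2 .$$

Thus $SA_1$ is the local polytope $LOCAL$, and $r=\infty$ gives the marginal polytope $MARG$. We write $\mathcal R_r$ for either $SA_r$ or $SDP_r$. It is convex and contains the marginals of every distribution on labelings. We set

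$$\langle\theta,\mu\rangle=\sum_{A,\alpha}\theta_{A,\alpha}\mu_{A,\alpha},\qquad \epsilon^*_r=\max_{\mu\in\mathcal R_r}\langle\theta,\mu\rangle\ \ge\ \epsilon^*_{MAP}.$$

The node marginals of $\mu$ are always denoted by $x$. We use two properties of $\mathcal R_r$.

**(P1)** Let $\mu\in\mathcal R_r$ and let $f_i:L^N\to L$, $i\in V$, be any maps. Let $\nu_S$ be the law of $(f_i(\sigma^1_i,\dots,\sigma^N_i))_{i\in S}$, where $\sigma^1,\dots,\sigma^N$ are independent samples of $\mu_S$. Then $\nu\in\mathcal R_r$.

Consistency of $\nu$ is clear. Its matrix is $FM'F^{\mathsf T}$, where $M'$ is the principal submatrix of $M^{\otimes N}$ indexed by the tuples $((S,\alpha^1),\dots,(S,\alpha^N))$, and the 0/1 matrix $F$ records the image of each tuple. By convexity, the maps may also be random.

**(P2)** If all marginals of $\nu$ on at most $r$ nodes are uniform, then $\nu\in\mathcal R_r$. Indeed, its matrix is that of the uniform distribution.

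## 2.2 Rounding schemes

*Independent rounding* draws each label from $x_i$, and has expected value $\epsilon(x)$. *Sequential rounding* [1, proposition 6.1.1] starts from $x$ and visits the nodes in some order. It fixes each node to the label with the largest current field, taking the smallest such label in case of a tie. Since $\epsilon$ is affine in each $x_i$, no step decreases it, and the output $x_d$ satisfies $\epsilon(x_d)\ge\epsilon(x)$.

For a term $(A,\alpha)$ we denote by $p_1,\dots,p_{|A|}$ the numbers $x_{i\alpha_i}$ in decreasing order, so that

$$p_1\ge\dots\ge p_{|A|}\ge\mu_{A,\alpha}.\tag{2.2.1}$$

For optimal $\mu$, Jensen's inequality gives $\epsilon(x)\ge\sum\theta_{A,\alpha}\mu_{A,\alpha}^c\ge(\epsilon_r^*)^c/\|\theta\|_1^{c-1}$. As $\epsilon^*_r\ge k^{-c}\|\theta\|_1$, this is the baseline $\epsilon(x)\ge k^{-c(c-1)}\epsilon_r^*$.

# Chapter 3. Linear programming relaxation (LP)

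## 3.1 Multiplicative bound using duality

**Proposition 3.1.1 ($k^{3-2c}$ bound for the LP).** *Every optimal $\mu\in LOCAL$ satisfies $\epsilon(x)\ge k^{3-2c}\epsilon_1^*$. In particular, for a pairwise MRF, sequential rounding in any order gives $\epsilon(x_d)\ge\frac1k\epsilon^*_{MAP}$.*

*Proof.* Treat $x\in\Omega_s$ and the tables $\mu_A\ge0$ as separate variables, and weaken marginalization to

$$\sum_{\alpha:\alpha_i=a}\mu_{A,\alpha}\le x_{ia}.$$

This does not change the optimal value. Indeed, the slack vectors of the nodes of $A$ all have the same mass $\rho$. If $\rho>0$, adding $\rho^{1-|A|}$ times their tensor product to $\mu_A$ restores equality and does not decrease the objective.

The given $\mu$ is therefore optimal for the weakened program. By duality there are $\lambda_{A,ia}\ge0$ and $u_i\ge0$ with $\sum_iu_i=\epsilon_1^*$ and

$$\theta_{A,\alpha}\le\sum_{i\in A}\lambda_{A,i\alpha_i},\qquad\sum_{A\ni i}\lambda_{A,ia}\le u_i.\tag{3.1.1}$$

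By complementary slackness, the first is an equality when $\mu_{A,\alpha}>0$, and the second when $x_{ia}>0$.

For $i\in A$ and $x_{ia}>0$ we claim that

$$Q_{A,ia}:=\sum_{\alpha:\ \alpha_i=a,\ \mu_{A,\alpha}>0}\ \prod_{j\in A\setminus i}x_{j\alpha_j}\ \ge\ k^{2-c}x_{ia}^{c-1}.\tag{3.1.2}$$

Let $s=|A|-1$. If $s=0$ then $Q_{A,ia}=1$. Otherwise let $\nu$ be the law of the other $s$ labels under $\mu_A$ given $\alpha_i=a$, with marginals $\nu_j$. Writing $H$ for entropy, Jensen's inequality and $H(\nu)\ge\max_jH(\nu_j)$ give

$$\log\sum_{\beta:\nu(\beta)>0}\prod_j\nu_j(\beta_j)\ \ge\ E_{\beta\sim\nu}\log\frac{\prod_j\nu_j(\beta_j)}{\nu(\beta)}=H(\nu)-\sum_jH(\nu_j)\ \ge\ (1-s)\log k .$$

Since $x_{jb}\ge x_{ia}\nu_j(b)$, we get $Q_{A,ia}\ge k^{1-s}x_{ia}^s$, which implies (3.1.2).

We now keep only the terms with $\mu_{A,\alpha}>0$, and use both equalities in (3.1.1):

$$\epsilon(x)\ \ge\sum_{i,a:\,x_{ia}>0}\ \sum_{A\ni i}\lambda_{A,ia}\,x_{ia}\,Q_{A,ia}\ \ge\ k^{2-c}\sum_iu_i\sum_ax_{ia}^c .\tag{3.1.3}$$

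Finally, $\sum_ax_{ia}^c\ge k^{1-c}$. □

For $c=2$, (3.1.3) also gives the data-dependent bound $\epsilon(x)\ge\epsilon_1^*\min_i\|x_i\|_2^2$.

## 3.2 Tightness in the pairwise case

**Proposition 3.2.1 ($\frac1k$ is exact).** *For every $k\ge2$ there are pairwise MRFs with unique optimal LP marginals, and an order of the nodes, for which $\epsilon(x_d)/\epsilon^*_{MAP}$ is arbitrarily close to $\frac1k$.*

*Proof.* Take a star with center $v$ and leaves $v_a$, $a\in L$. Each edge pays 1 if its ends agree, and $v_a$ is paid $\eta\in(0,1)$ for taking label $a$. Add nodes $z,z'$ and pay $\eta$ for each of $z=v$, $z'=z$ and $v=z'+1\bmod k$.

Let $R\le k$ be the LP value of the star edges. Then $\sum_ax_{v_a,a}\le1+k-R$, so the objective is at most $R+\eta(1+k-R)+3\eta\le k+4\eta$. Uniform marginals attain this value. Conversely, equality requires every edge to be fully satisfied. All marginals are then equal and invariant under a cyclic shift, hence uniform.

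If the leaves are rounded first, $v_a$ takes label $a$, and only one star edge can pay. So $\epsilon(x)\le\epsilon(x_d)\le1+(k+3)\eta$, whereas $\epsilon^*_{MAP}\ge k$. Let $\eta\to0$. □

# Chapter 4. Generalization to tighter relaxations

## 4.1 Light labels

Fix $\mu\in\mathcal R_r$ and $\tau>0$. Label $a$ is *light* at node $i$ if $x_{ia}\le\tau$, so the light labels of a node have total mass at most $k\tau$. Let $B_j(\tau)$ be the sum of $\theta_{A,\alpha}\mu_{A,\alpha}$ over the terms with $|A|\ge j$ and $p_j\le\tau$. Such a term has at least one light label, and at most $j-1$ labels that are not light.

**Proposition 4.1.1 (Light labels carry little value).** *For every $\mu\in\mathcal R_r$ and $j\ge1$,*

$$B_j(\tau)\le c\,2^c\,k^{\min(j,r+1)}\,\tau\,\epsilon_r^*.$$

*Proof.* We construct one competing point of $\mathcal R_r$ for each exponent.

*Exponent $j$.* Take $N$ samples as in (P1). Each node tosses a fair coin. On tails it takes the first light label among its $N$ samples. On heads, or if it sees no light label, it takes a fresh uniform label. This defines $\nu^N\in\mathcal R_r$.

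Consider a term counted in $B_j(\tau)$ with $\mu_{A,\alpha}>0$, and let $D\subset A$ be the set of nodes where $\alpha$ is light. Let $q$ be the probability that a sample of $\mu_A$ is light at some node of $D$, so that $0<q\le ck\tau$. The first such sample exists and equals $\alpha$ with probability $\mu_{A,\alpha}(1-(1-q)^N)/q$.

In that case the output on $A$ is $\alpha$, provided that the nodes of $D$ toss tails and the other nodes toss heads and draw the right labels. This has probability at least $2^{-c}k^{1-j}$. Summing over terms,

$$B_j(\tau)\le c\,2^ck^j\tau\,\liminf_{N\to\infty}\langle\theta,\nu^N\rangle,\tag{4.1.1}$$

and $\langle\theta,\nu^N\rangle\le\epsilon_r^*$.

*Exponent $r+1$, for finite $r$.* For a clique $A$, let $\alpha$ maximize $\theta_{A,\alpha}$. For $T\subset A$ put $g_T(\beta)=\prod_{i\in T}(k\mathbf 1[\beta_i=\alpha_i]-1)$, and define

$$\nu_A(\beta)=k^{-|A|}\Big(1+2^{-c}k^{-r}\sum_{|T|>r}g_T(\beta)\Big).$$

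Each factor of $g_T$ has mean zero under the uniform distribution. So $\nu_A$ has mass 1, and its marginals on at most $r$ nodes are uniform. Moreover

$$\sum_{T\subset A}g_T(\beta)=k^{|A|}\mathbf 1[\beta=\alpha],\qquad\Big|\sum_{|T|\le r}g_T(\beta)\Big|\le2^ck^r,$$

which gives $\nu_A(\beta)\ge2^{-c}k^{-r}\mathbf 1[\beta=\alpha]\ge0$. By (P2), $\epsilon_r^*\ge2^{-c}k^{-r}\sum_A\max_\alpha\theta_{A,\alpha}$.

On the other hand, a sample of $\mu_A$ contains a light label with probability at most $ck\tau$. Hence $B_j(\tau)\le ck\tau\sum_A\max_\alpha\theta_{A,\alpha}$, and the bound follows. □

## 4.2 Rounding in a random order

**Proposition 4.2.1 (Random order collects the fields).** *From any $x\in\Omega_s$, sequential rounding in a uniformly random order gives*

$$E\,\epsilon(x_d)\ge\frac1{6c}\sum_i\max_ah_{ia}(x).$$

*Proof.* Round node $i$ at time $t_i$, where the $t_i$ are independent and uniform on $[0,1]$. Let $y(t)$ be the state once all nodes with $t_i\le t$ are rounded. Fix $t$ and put $\kappa=(1-t)^{c-1}$.

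Just after $i$ is rounded, the cliques containing $i$ have total value $G_i=\max_ah_{ia}(y(t_i))$. Given $t_i=s\le t$, the other nodes of any one clique $A\ni i$ are all still unrounded with probability at least $\kappa$. By nonnegativity, $E[h_{ia}(y(t_i))\mid t_i=s]\ge\kappa h_{ia}(x)$ for each $a$. Therefore

$$E\big[G_i\mathbf 1[t_i\le t]\big]\ge t\kappa\max_ah_{ia}(x).$$

Given the whole history up to time $t_i=s\le t$, the remaining times are independent and uniform on $(s,1]$. So with conditional probability at least $\kappa$, node $i$ is the last node of $A$ to be rounded by time $t$. In that case $A$ keeps its value until time $t$. For a fixed $A$ these events are disjoint over $i\in A$, and hence

$$E\,\epsilon(x_d)\ge E\,\epsilon(y(t))\ge\kappa\sum_iE\big[G_i\mathbf 1[t_i\le t]\big]\ge t(1-t)^{2c-2}\sum_i\max_ah_{ia}(x).$$

For $t=\frac1{2c-1}$ the coefficient is at least $\frac1{e(2c-1)}\ge\frac1{6c}$. □

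## 4.3 Multiplicative bounds

The following bounds need only approximate optimality.

**Proposition 4.3.1 (Bounds at level $r$).** *Let $\mu\in\mathcal R_r$ satisfy $\langle\theta,\mu\rangle\ge\omega\epsilon_r^*$ with $0<\omega\le1$, and let $\delta=\omega/(c^22^{c+1})$. Then*

$$\epsilon(x)\ge\tfrac12\,\delta^{c-1}k^{-\gamma(c,r)}\langle\theta,\mu\rangle,\tag{4.3.1}$$

*and sequential rounding in a random order gives*

$$E\,\epsilon(x_d)\ge\tfrac1{12c}\,\delta^{c-2}k^{-1-\gamma(c-1,r)}\langle\theta,\mu\rangle.\tag{4.3.2}$$

*Proof.* Put $\tau_j=\delta k^{-\min(j,r+1)}$. Call a term *good* if $p_j>\tau_j$ for all $j\le\min(|A|,c-1)$. By proposition 4.1.1, the other terms contribute at most

$$\sum_{j=1}^{c-1}B_j(\tau_j)\le c^22^c\delta\,\epsilon_r^*\le\tfrac12\langle\theta,\mu\rangle$$

to $\langle\theta,\mu\rangle$. For a good term, (2.2.1) and $\tau_j\le1$ give

$$p_1\cdots p_{|A|}\ge\tau_1\cdots\tau_{c-1}\,\mu_{A,\alpha},\qquad p_1\cdots p_{|A|-1}\ge\tau_1\cdots\tau_{c-2}\,\mu_{A,\alpha},\tag{4.3.3}$$

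where empty products equal 1. Summing the first inequality over the good terms proves (4.3.1). Next,

$$\sum_i\max_ah_{ia}(x)\ge\frac1k\sum_{i,a}h_{ia}(x)\ge\frac1k\sum_{A,\alpha}\theta_{A,\alpha}\,p_1\cdots p_{|A|-1}.$$

The second inequality of (4.3.3) and proposition 4.2.1 now give (4.3.2). □

# Chapter 5. Tightness of the bounds

In this chapter $k\ge c+2$, $m=k-1$, $d=\min(r,c-2)$ and $\gamma=\gamma(c,r)$. Label 0 is *idle* and labels $1,\dots,m$ are *active*.

## 5.1 A decision tree MRF

To each word $u$ of active labels of length less than $d$ we attach one node $v_u$. To each word of length $d$ we attach $c-d$ nodes, called leaves. For $|w|=d$, the clique $A_w$ consists of the $c$ nodes attached to the prefixes of $w$, including $w$ itself. It pays 1 when both of the following hold:

- for each $j\le d$, node $v_{w_1\dots w_{j-1}}$ has label $w_j$;
- its leaves all have the same active label.

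Each node $v$ is also paid $t_v>0$ for being idle. We require $T=\sum_{v\in A_w}t_v$ to be independent of $w$ and less than 1. There are $n\le cm^d$ nodes.

A *path labeling* makes one clique $A_w$ pay and leaves all nodes outside it idle. There are $m^{d+1}$ path labelings. Let $\bar\mu$ be their uniform mixture. At a node attached to a word of length $j$, its marginals are

$$\bar x_{vb}=m^{-j-1}\quad\text{for every active }b.\tag{5.1.1}$$

**Proposition 5.1.1 (Level $r$ is exact on the tree).** *We have $\epsilon_r^*=\epsilon^*_{MAP}\ge1$, and the MAP labelings are the path labelings. In particular $\bar\mu$ is optimal. If an optimal point gives equal mass to the active labels of each node, its node marginals are $\bar x$.*

*Proof.* Let $\mu\in\mathcal R_r$ and let $R_w$ be the probability that $A_w$ pays. Let $R_u$ be the sum of $R_w$ over the words $w$ extending $u$.

For $|u|\le d$, let $\pi_u$ be the probability that the nodes attached to the proper prefixes of $u$ spell $u$. This event involves at most $r$ nodes, so consistency gives

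$$\pi_\emptyset=1,\qquad\sum_{b\ge1}\pi_{ub}\le\pi_u,\qquad\pi_{ub}\le x_{v_u,b},\qquad R_w\le\pi_w.$$

By induction from the leaves, $R_u\le\pi_u$. Hence $R_\emptyset\le1$ and $R_{ub}\le x_{v_u,b}$. It follows that every node $v$ attached to $u$ has active mass $1-x_{v0}\ge R_u$; for leaves this is immediate. Therefore

$$\langle\theta,\mu\rangle=R_\emptyset+\sum_vt_vx_{v0}\le\sum_vt_v+(1-T)R_\emptyset\le\sum_vt_v+1-T.$$

Equality holds exactly when $R_\emptyset=1$ and every node attached to a word $u$ has active mass $R_u$. Among labelings, this characterizes the path labelings.

At any optimal point, equality also forces $x_{v_u,b}=R_{ub}$. If the active labels of each node have equal mass, then $R_{ub}=R_u/m$, and (5.1.1) follows. □

## 5.2 Rounding on the tree

**Proposition 5.2.1 (Matching examples).** *For every sufficiently small $\eta>0$, each of the following holds for a suitable choice of $(t_v)$, when rounding starts from $\bar x$:*

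1. *$\epsilon(\bar x)\le\epsilon(x_d)\le m^{-\gamma}+n\eta$ for some order;*
2. *$\epsilon(x_d)\le c\,m^{-1-\gamma(c-1,r)}+n\eta$ for every order, even after repeated passes.*

*Proof.* The cliques $A_w$ have $m^{d+1}$ paying terms. At $\bar x$ each has value $m^{-(1+\dots+d)-(c-d)(d+1)}$. Their sum is $m^{-\gamma}$, because

$$(1+\dots+d)+(c-d-1)(d+1)=\sum_{j=1}^{c-1}\min(j,d+1)=\gamma.$$

By (5.1.1), an active label $b$ of node $v$ occurs in a fraction $\bar x_{vb}$ of these terms. Its field is therefore $h_{vb}(\bar x)=m^{-\gamma}$, while the idle label has field $t_v$.

For part 1, pick a node attached to the empty word and give it $t_v=m^{-\gamma}+\eta$. Give the other nodes $t_v=\eta$. If the chosen node is rounded first it becomes idle, and since it lies in every $A_w$, only unary payments remain.

For part 2, give every node $t_v=m^{-\gamma}+\eta$. We have $T<1$ for small $\eta$ because $m>c$. Making a node idle cannot increase any active field, so by induction every step chooses the idle label. The output has value $n(m^{-\gamma}+\eta)$. We conclude using $n\le cm^d$ and $\gamma-d=1+\gamma(c-1,r)$. □

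## 5.3 Making the marginals unique

A solver could avoid $\bar\mu$ by returning a different optimum. For $SA_r$ we can remove this possibility.

**Proposition 5.3.1 (No optimum escapes).** *Let $r$ be finite, $\ell=\max(r,2)$ and $m\ge\ell$. We can add nodes and pairwise potentials so that every optimal point of $SA_r$ has marginals $\bar x$ on the original nodes. The bounds of proposition 5.2.1 then hold for every optimal point, with an additional $\eta$.*

*Proof.* For each original node $v$ and each set $J$ of $\ell$ active labels, add a gadget with new nodes $z_1,\dots,z_\ell$, and put $z_0=v$. Each pair among $z_0,\dots,z_\ell$ is paid if its two labels are both outside $J$, or are distinct elements of $J$. The payments are positive and total less than $\eta$ over all gadgets.

We first extend $\bar\mu$ to a point that collects every gadget payment. Let $S$ be a clique or a set of size at most $r$.

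- If $S=\{z_1,\dots,z_\ell\}$ for some gadget, assign it a uniform permutation of $J$ with probability $\sum_{a\in J}\bar x_{va}$, and all zeros otherwise.
- In all other cases, draw a uniform path labeling and treat the gadgets independently. If the label of $v$ is outside $J$, the gadget's new nodes in $S$ receive 0. If it is in $J$, they receive distinct uniform labels from the rest of $J$. There are at most $\ell-1$ such nodes, so this is possible.

The second rule is consistent under restriction. The two rules agree on proper subsets of $\{z_1,\dots,z_\ell\}$, because the label of $v$ is uniform on $J$ given that it lies in $J$. So this is a point of $SA_r$, and every gadget pair is paid with probability 1.

Consequently every optimum is optimal on the original MRF and collects every gadget payment. Any $\ell$ of the nodes $z_0,\dots,z_\ell$ have a joint distribution, under which they either all avoid $J$ or form a permutation of $J$. For $a,b\in J$, any $\ell$ of the $\ell+1$ numbers $x_{z_i,a}-x_{z_i,b}$ thus sum to zero, so they all vanish. As $J$ is arbitrary, proposition 5.1.1 gives $x=\bar x$ on the original nodes.

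The gadgets change each field and each value by less than $\eta$. The idle choices in proposition 5.2.1 had a margin of at least $\eta$, so they are unchanged. □

# Chapter 6. True marginals at any temperature

Let $\mu$ now be the true marginals of the MRF $P(\sigma)\propto\exp\epsilon(\sigma)$. Scaling $\theta$ covers all temperatures. The point $\mu$ can be far from optimal, but the Gibbs variational principle replaces optimality.

**Proposition 6.0.1 (Bound for true marginals).** *With $\delta=1/(c^22^{c+1})$ and $U=E_P\,\epsilon(\sigma)$,*

$$\epsilon(x)\ge\frac{\delta^{c-1}}{2(1+c)^{c-2}(1+c\log k)}\;k^{-\binom c2}\,U.$$

*The exponent $\binom c2$ cannot be lowered.*

*Proof.* Let $U_i=E_P\,h_{i\sigma_i}(\sigma)$, so that $\sum_iU_i\le cU$. Given the other labels, node $i$ takes label $a$ with probability $e^{h_{ia}}/Z_i\ge1/Z_i$, where $Z_i=\sum_be^{h_{ib}}$. Also, $\log Z_i$ is the conditional mean of $h_{i\sigma_i}$ plus the conditional entropy of $\sigma_i$. By Jensen's inequality,

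$$x_{ia}\ge\exp(-E_P\log Z_i)\ge e^{-U_i}/k .$$

For $\tau<1/k$, the number $n_\tau$ of nodes having a light label is therefore at most $cU/\log\frac1{k\tau}$.

Apply the first construction of proposition 4.1.1 to samples of $P$. Then $\nu^N$ is a true distribution, under which the other $n-n_\tau$ nodes are independent and uniform. So $H(\nu^N)\ge(n-n_\tau)\log k$. Since $P$ maximizes expected value plus entropy,

$$\langle\theta,\nu^N\rangle\le U+H(P)-H(\nu^N)\le U\Big(1+\frac{c\log k}{\log\frac1{k\tau}}\Big).$$

Take $\tau_1=\delta/(k(1+c\log k))$, and $\tau_j=\delta k^{-j}/(1+c)$ for $j\ge2$. Then $\log\frac1{k\tau_j}$ is at least 1 for $j=1$, and at least $\log k$ for $j\ge2$. By (4.1.1), $B_j(\tau_j)\le c2^c\delta U$ for each $j$. The good terms thus carry at least $U/2$, and (4.3.3) gives the bound.

For sharpness, take the MRF of proposition 5.2.1, part 1, with $r=\infty$, and multiply $\theta$ by a factor tending to infinity. Then $P$ tends to $\bar\mu$, and the limit of $\epsilon(x)/U$ is at most $(k-1)^{-\binom c2}+n\eta$. □

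# Chapter 7. Comparison of convex relaxations

## 7.1 Worst-case ratios

The *ratio* of a rounding scheme for $\mathcal R_r$ is the infimum of its expected value divided by $\epsilon^*_{MAP}$, over all nonzero nonnegative MRFs and all optimal $\mu\in\mathcal R_r$.

**Proposition 7.1.1 (Sharp exponents).** *For all $c,k\ge2$ and $1\le r\le\infty$, and for both $SA_r$ and $SDP_r$:*

1. *independent rounding and worst-order sequential rounding have ratio $\Theta(k^{-\gamma(c,r)})$;*
2. *random-order and best-order sequential rounding have ratio $\Theta(k^{-1-\gamma(c-1,r)})$.*

*The implied constants depend only on $c$.*

*Proof.* The lower bounds are proposition 4.3.1 with $\omega=1$. The upper bounds are proposition 5.2.1 with $\eta\to0$. When $k<c+2$, the trivial upper bound 1 suffices. □

The deterioration also occurs on a single instance. For $c\ge4$, take the MRF of proposition 5.3.1 built on part 1 of proposition 5.2.1, with $r=c-2$. Every optimum of $LOCAL$ has $\epsilon(x)\ge k^{3-2c}\epsilon^*_{MAP}$. Every optimum of the tighter $SA_{c-2}$ has $\epsilon(x)=O(k^{-\binom c2})\,\epsilon^*_{MAP}$.

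## 7.2 The pairwise constant

For $c=2$ the exponent is 1 at every level, but tightening still costs a constant factor.

**Proposition 7.2.1 ($\frac1k$ does not survive tightening).** *For $c=2$, every optimal $\mu\in\mathcal R_r$ satisfies $\epsilon(x)\ge\epsilon_r^*/(2k-1)$. For $r\ge3$ and odd $k\ge5$, the ratio of independent rounding is at most $\frac2{3(k-1)}<\frac1k$.*

*Proof.* Put $w_{ia}=1/x_{ia}$ for labels of positive mass. Draw thresholds $\xi_1,\dots,\xi_N$ independently and uniformly from $[0,\max w]$, shared by all nodes. In (P1), let node $i$ accept sample $t$ if $\xi_t\le w_{i\sigma_i^t}$. It outputs its first accepted label, or 0 if there is none.

Consider the first sample accepted by some node of $A$. As $N\to\infty$, the probability that it equals $\alpha$ and is accepted by all of $A$ tends to

$$\frac{\mu_{A,\alpha}/p_1}{E_{\mu_A}\max_{i\in A}w_{i\sigma_i}}\ge\frac{\mu_{A,\alpha}}{(2k-1)p_1}.$$

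Here we used $E\,w_{i\sigma_i}\le k$, and $\max(w,w')\le w+w'-1$ for $w,w'\ge1$. Summing over the terms with $\mu_{A,\alpha}>0$ gives $\sum\theta_{A,\alpha}\mu_{A,\alpha}/p_1\le(2k-1)\epsilon_r^*$. Also $\sum\theta_{A,\alpha}\mu_{A,\alpha}p_1\le\epsilon(x)$ by (2.2.1). By Cauchy-Schwarz, $(\epsilon_r^*)^2\le(2k-1)\epsilon_r^*\,\epsilon(x)$.

For the example, take a triangle and give each edge $(k-1)/2$ colors of its own. A node is idle or picks a color of an incident edge. An edge pays 1 if both ends pick the same one of its colors. At most one edge can pay, and level 3 is exact on three nodes, so $\epsilon^*_r=1$.

Choose one of the $K=3(k-1)/2$ colors uniformly, give it to both ends of its edge, and leave the third node idle. This point is optimal, and $\epsilon(x)=K\cdot K^{-2}=\frac2{3(k-1)}$. □

## 7.3 Relation to the $\ell_c$ relaxation

The $\ell_c$ relaxation of [1] maximizes $\epsilon(z)$ over $z\ge0$ with $\sum_az_{ia}^c=1$. For any $\mu\in LOCAL$ the point $z=x^{1/c}$ is feasible, and (2.2.1) gives $\epsilon(z)\ge\langle\theta,\mu\rangle$. So the $\ell_c$ relaxation is dominated by the LP. Its guaranteed exponent $c-1=\gamma(c,0)$ continues our sequence at level 0.

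Normalizing $z$ at each node loses at most a factor $k^{c-1}$, by the proof of [1, proposition 6.2.1]. Hence a $k^{1-c}$ approximation can always be recovered from optimal marginals, as in [5, 6]. The larger losses above come from using the marginals without flattening them.

# Chapter 8. Synthesis and Conclusion

## 8.1 Summary

Apart from terms carrying at most half of the optimal value, the $j$-th most likely label of a term has marginal at least of order $k^{-\min(j,r+1)}$. Decision trees attain all of these bounds at once. The resulting exponents are listed in table 8.1.

| relaxation | independent, or worst order | random order, or best order |
|---|---|---|
| $LOCAL$ | $2c-3$ | $2c-4$ |
| level 2 | $3c-6$ | $3c-8$ |
| level $r\le c-2$ | $(r+1)c-\binom{r+2}2$ | $(r+1)c-\binom{r+2}2-r$ |
| level $r\ge c-2$, and $MARG$ | $\binom c2$ | $\binom{c-1}2+1$ |

Table 8.1: Sharp exponents of $1/k$ in the worst-case ratio, for $c\ge4$.

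## 8.2 Open questions

Except for the pairwise LP, we have not determined the exact ratios. In the pairwise case with $r\ge3$, proposition 7.2.1 leaves a gap between roughly $\frac1{2k}$ and $\frac2{3k}$.

For $SDP_r$ our examples exhibit one bad optimal point. Can every optimal point be made bad at a fixed finite level, as proposition 5.3.1 does for $SA_r$?

Finally, we do not know whether the factor $\log k$ in proposition 6.0.1 can be removed.
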